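\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\eps_{\mathrm{error}}}
\newcommand{\de}{\delta_{\mathrm{error}}}
\newcommand{\eu}{\eps_{\mathrm{upper}}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tz}{\widetilde{\zeta}}
\newcommand{\Tri}{\mathsf{Tri}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Numerical Composition of Differential Privacy on a Fixed Grid}
\author{Claude}
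\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical privacy accountants round the privacy loss of each algorithm to a grid and then convolve. Rounding errors add up, so the grid is refined as the number $k$ of algorithms grows: Gopi, Lee and Wutschitz use a mesh of about $1/\sqrt{k}$. We show that no refinement is needed. For every $h$ there is a single rule for rounding a privacy loss random variable to a shifted grid of mesh $h$, under which the privacy curve of every composition, of every length, changes by at most $5h$. The rule is also accurate in the tails. For a bounded privacy budget, the error is $O(h\log(1/\de))$ in $\eps$ and $\de$ in $\delta$, and we prove that this is optimal. As a result, the privacy curve of any $k$-fold self-composition can be computed to arbitrary accuracy with two Fourier transforms whose length depends on the budget and the accuracy, but not on $k$. The best previous bounds were $\tilde O(\sqrt k)$ in general and $\mathrm{polylog}(k)$ for a restricted class of algorithms.
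\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the output of an algorithm can depend on the data of one person.

\begin{definition}[\cite{DMNS06,DKM06}]
An algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in E]\le e^\eps\Pr[M(D')\in E]+\delta$ for all events $E$ and all neighboring databases $D,D'$.
\end{definition}

The best $\delta$ for each $\eps$ is recorded by the \emph{privacy curve} $\delta_M(\eps)$, whose inverse we write as $\eps_M(\delta)$. Most private computations are compositions $M=M_1\circ\dots\circ M_k$ of many small steps. In DP-SGD~\cite{ACG16}, for example, $k$ is the number of gradient updates. Advanced composition~\cite{DRV10} shows that $k$ can be arbitrarily large within a fixed budget, provided that each step has $\eps$ of order $1/\sqrt k$. Finding the exact curve of a composition is \#P-complete~\cite{MV16}, so one asks for an approximation $\widetilde\delta$ with
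\begin{equation}\label{eq:goal}
\widetilde\delta(\eps+\ee)-\de\ \le\ \delta_M(\eps)\ \le\ \widetilde\delta(\eps-\ee)+\de\qquad\text{for all }\eps .
\end{equation}
In applications $\de$ is far smaller than $\ee$. Throughout the paper,
\[
0<\ee\le1,\qquad 0<\de\le\tfrac12,\qquad \ell=\log(1/\de).
\]

The standard approach describes each $M_i$ by its \emph{privacy loss random variable} (PRV) $Y_i$. The PRV of $M$ is the independent sum of the $Y_i$. One rounds each $Y_i$ to a grid of mesh $h$~\cite{MM18} and convolves by the Fast Fourier Transform (FFT)~\cite{KJH20,KH21}. Rounding in one direction gives an error of $kh$. Gopi, Lee and Wutschitz~\cite{GLW21} shift the grid so that rounding preserves the mean. The errors then partly cancel, and \eqref{eq:goal} holds with
\begin{equation}\label{eq:glw}
h=\Theta\left(\ee/\sqrt{k\ell}\right).
\end{equation}
Their accountant takes time $\tilde O(\sqrt k)$ for self-composition and $\tilde O(k^{1.5})$ for $k$ distinct algorithms. Since one change to the rounding rule reduces the growth of the error from $k$ to $\sqrt k$, it is natural to ask how far this can go.
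\begin{center}
\emph{Is there a way to round PRVs whose error does not accumulate at all?}
\end{center}

\paragraph{Evolving grids} Ghazi, Kamath, Kumar and Manurangsi~\cite{GKKM22} argue informally that a mesh much larger than $1/\sqrt k$ loses too much information about a PRV. They therefore start with a fine grid and coarsen it in $\log k$ stages. For self-composition of an algorithm $M_1$ they obtain time $\tilde O(\eps'\sqrt{\ell}\,\log^{2.5}k/\ee)$, where $\eps'$ is the maximum of $\sqrt{k/j}\cdot\eps_{M_1^{\circ j}}(\ee\de/k^{O(1)})$ over dyadic $j\le k$. This is the best dependence on $k$ that we know of. It is polylogarithmic when $\eps'$ is, but a bounded budget does not ensure that. If $M_1$ runs randomized response with probability $1/k$ and is otherwise silent, then $\eps'=\Omega(\sqrt k)$.

\paragraph{Pessimistic rounding} The connect-the-dots rule of \cite{DGK22} is the best rounding to a given grid among those that never lower the privacy curve. Feldman and Shenfeld~\cite{FS26} use it in a multiscale accountant for random allocation, and show that it changes the mean privacy loss only to second order. Such one-sided rules cannot answer our question: they all need $h=O(1/\sqrt k)$ on a uniform grid (Proposition~\ref{prop:pess}).

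\paragraph{Analytic accountants} The R\'enyi~\cite{ACG16,Mir17}, Gaussian~\cite{DRS19}, Edgeworth~\cite{WGZ22} and saddle-point~\cite{AAC22} accountants handle self-composition in time independent of $k$. They do not achieve \eqref{eq:goal} for arbitrary algorithms and arbitrary accuracy.

\paragraph{Rounding sums in other fields} Actuaries round claim sizes to a lattice by local moment matching~\cite{Ger82}, which can produce negative masses once two moments are matched~\cite{CD07}. Daskalakis and Papadimitriou~\cite{DP15} round the \emph{probabilities} of independent indicators, jointly, with an error that does not depend on their number. We round the \emph{values} of arbitrary random variables, each without knowledge of the others.

\subsection{Our Contributions}

We answer the question affirmatively. Our rule, \textsf{RoundPRV} (Algorithm~\ref{alg:round}), sees only one PRV and the mesh $h$. Like the rule of \cite{GLW21}, it returns a probability distribution on a translate of $h\Z$.

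\begin{theorem}[Rounding errors do not accumulate]\label{thm:main}
Let $M$ be a composition of any number $k$ of DP algorithms. Round each of their PRVs by \textsf{RoundPRV} with mesh $h$, and let $\widetilde\delta$ be the curve of the sum of the rounded variables.
\begin{enumerate}
\item[(a)] $|\widetilde\delta(\eps)-\delta_M(\eps)|\le 5h$ for every $\eps$.
\item[(b)] Let $\eu\ge0$ satisfy $\delta_M(\eu)\le\frac12$. For an absolute constant $c>0$, the guarantee \eqref{eq:goal} holds whenever
\[
h\le \frac{c\,\ee}{\sqrt{\ell\cdot\min\{k,\ \ell+\eu\}}}.
\]
\end{enumerate}
\end{theorem}

No smoothness or moment condition is placed on the PRVs, and they may all be different. Compared with \eqref{eq:glw}, the number of compositions is capped at $\ell+\eu$. In the usual regime $\eu=O(\ell)$, a mesh of order $\ee/\ell$ serves for every $k$.

\begin{theorem}[Informal version of Theorem~\ref{thm:alg}]
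Let $M$ be a composition of $k$ algorithms, of which $b$ are distinct, and let $L$ be an upper bound on $1+\eps_M(\de/160)$. Then \eqref{eq:goal} can be achieved in time $O(bN\log N)$ and memory $O(N)$, where
\[
N=O\left(\frac{L\sqrt{\ell(\ell+L)}}{\ee}\right).
\]
\end{theorem}

For a fixed budget and accuracy, self-composition thus takes $O(1)$ operations. Composing $k$ distinct algorithms takes $O(k)$ operations and $O(1)$ memory, in one pass and without knowing $k$ in advance. The mesh cannot be made coarser.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Let $e^{-1/h}\le\de\le h^2$. There is a $(1,0)$-DP self-composition on which every rule for rounding PRVs to a translate of $h\Z$ has $\ee=\Omega(h\ell)$. This holds even if the rule is told $k$ and $\de$.
\end{theorem}

Our results are theoretical. The constant $c$ depends on the constant in a theorem of Zaitsev, and we have not computed it.

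\paragraph{Our Techniques} Rounding adds variance, and this has to be taken back at the same scale at which it was added. We write a PRV as a mixture of a narrow \emph{core} and of \emph{pairs} of well-separated cells. The one free shift of the grid is spent on the core, which can then be rounded with no change in variance. In each pair we move the two cells towards each other, by just enough to pay for the noise of rounding them.

The analysis in \cite{GLW21} couples the true sum with the rounded sum. This cannot prove Theorem~\ref{thm:main}, because the two sums may be $\Omega(\sqrt h)$ apart in every coupling (Proposition~\ref{prop:coupling}). We use couplings only to reduce the problem to an \emph{exchange lemma} (Lemma~\ref{lem:exchange}). It says that one can take variance $h^2/4$ from each term of a weighted sum of $n$ random signs, and return it as Gaussian noise, while changing the curve by only $O(h)$. Roughly, each term contributes an error of order $h^2$, and smoothing by the noise divides this by $h\sqrt n$. A term matters only when flipping its sign carries the sum across a threshold, and on average at most $\sqrt n$ terms do so. The two factors of $\sqrt n$ cancel.

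Several ingredients are borrowed. Pairing quantiles is a classical device for anti-concentration; see \cite{AGKW09}. Three-point rounding with a prescribed variance is used in low-precision sampling~\cite{ZWD22}, and shrinking to offset added noise is used in particle filtering~\cite{LW01}. The count of $\sqrt n$ is the bound on the total influence of a monotone Boolean function~\cite{OD14}.

\section{DP Preliminaries}

For any real random variable $Y$, define
\[
\delta_Y(\eps)=\E\, g(Y-\eps),\qquad g(x)=\max\{1-e^{-x},0\}.
\]
The function $g$ is nondecreasing and $1$-Lipschitz, and $g(x)\ge x/2$ on $[0,1]$. The PRV of a pair of distributions $(P,Q)$ is $Y=\log\frac{dQ}{dP}(\omega)$ with $\omega\sim Q$. It satisfies $\E e^{-Y}\le1$, and $\delta_Y$ is the privacy curve of the pair. If $M_1,\dots,M_k$ have PRVs $Y_1,\dots,Y_k$, then the curve $\delta_M$ given by the adaptive composition theorem is $\delta_S$, where $S=\sum_iY_i$ has independent terms \cite[Sections 2 and 3]{GLW21}. As in that paper, we take PRVs to be finite (see Remark~\ref{rem:infty}).

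\begin{definition}
We write $Y\approx_{\alpha,\eta}Y'$ if $\delta_{Y'}(\eps+\alpha)-\eta\le\delta_Y(\eps)\le\delta_{Y'}(\eps-\alpha)+\eta$ for all $\eps\in\R$. Following \cite{GLW21}, we write $|Y-Y'|\le_\eta\alpha$ if some coupling has $\Pr[|Y-Y'|>\alpha]\le\eta$.
\end{definition}

The following facts are immediate, and we use them freely. The relation $\approx$ is symmetric, and its parameters add along a chain. It survives adding the same independent variable to both sides. If $Y\approx_{\alpha,\eta}Y'$ holds conditionally on a variable $\Lambda$, outside a set of values of probability $\eta'$, then $Y\approx_{\alpha,\eta+\eta'}Y'$. Finally, $|Y-Y'|\le_\eta\alpha$ implies $Y\approx_{\alpha,\eta}Y'$ \cite[Lemma 5.2]{GLW21}.

The letter $G$ always denotes a standard Gaussian, and $\xi,\xi_1,\xi_2,\dots$ denote independent uniform signs. We need two forms of the central limit theorem.

\begin{theorem}\label{thm:clt}
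Let $\zeta_1,\dots,\zeta_k$ be independent and centered, with $|\zeta_i|\le r$ and total variance $\Sigma^2$.
\begin{enumerate}
\item[(a)] \textup{(Goldstein~\cite{Gol10})} Some coupling has $\E|\sum_i\zeta_i-\Sigma G|\le\sum_i\E|\zeta_i|^3/\Sigma^2\le r$.
\item[(b)] \textup{(Zaitsev~\cite{Zai87}; see \cite[(3.3)]{Zai02})} For an absolute constant $C_0$ and every $\eta\in(0,\frac12]$, we have $|\sum_i\zeta_i-\Sigma G|\le_\eta C_0\,r\log(2/\eta)$.
\end{enumerate}
\end{theorem}

\section{Rounding Privacy Loss Random Variables}

Fix a grid $\mu+h\Z$. Given $x\in\R$ and $v\ge0$, let $z$ be a grid point nearest to $x$, and put $\theta=(x-z)/h$ and $s=v/h^2+\theta^2$. Define $\Tri(x,v)$ by placing the masses
\[
\frac{s-\theta}{2},\quad 1-s,\quad\frac{s+\theta}{2}\qquad\text{at}\qquad z-h,\quad z,\quad z+h .
\]
It has mean $x$ and variance $v$, and the masses are nonnegative when $|\theta|\le s\le1$. Since $|\theta|\le\frac12$, this holds in both of the cases that we use:
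\begin{itemize}
\item $x$ is arbitrary and $h^2/4\le v\le h^2/2$;
\item $x$ is a grid point and $v\le h^2$.
\end{itemize}

The \emph{cells} are the intervals $(jh-\frac h2,jh+\frac h2]$ for $j\in\Z$. Let $p_j$ be the probability that $Y$ lies in cell $j$, and let $m_j$ and $v_j\le h^2/4$ be its conditional mean and variance there.

\begin{algorithm}[h]
\KwIn{Mesh size $h$; the numbers $p_j,m_j,v_j$ of a bounded random variable $Y$}
\KwOut{A random variable $\tY$ on a grid $\mu+h\Z$}
\While{the first and last cells $j,j'$ with $p_j,p_{j'}>0$ exist and satisfy $j'-j\ge2$}{
 $p\leftarrow\min\{p_j,p_{j'}\}$\;
 Record the \emph{pair} $(j,j')$ with weight $2p$, and subtract $p$ from $p_j$ and from $p_{j'}$\;
}
The \emph{core} is the mixture of the cells with their remaining weights $p_j$\;
$(\mu,v)\leftarrow$ mean and variance of the core (or $(0,0)$ if it is empty)\;
Replace the core by $\Tri(\mu,v)$\;
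\For{each pair $(j,j')$}{
 $m\leftarrow\frac{m_j+m_{j'}}2$,\quad $a\leftarrow\frac{m_{j'}-m_j}2$,\quad $\ta\leftarrow\sqrt{a^2-h^2/4}$\;
 Replace the pair by an even mixture of $\Tri(m-\ta,\,v_j+\frac{h^2}4)$ and $\Tri(m+\ta,\,v_{j'}+\frac{h^2}4)$\;
}
Return the mixture $\tY$ of the replacements, each with the weight of the part it replaces\;
\caption{\textsf{RoundPRV}: Round a PRV to a shifted grid}
\label{alg:round}
\end{algorithm}

The core lies in two adjacent cells, so $v\le h^2$. The cells of a pair are not adjacent, so $a\ge h/2$. Thus every step is well defined. Each iteration of the first loop exhausts a cell, so the running time is linear in the number of cells.

The rule also makes sense for unbounded $Y$. If $q$ is the quantile function of the cell index, then the first loop pairs $q(u)$ with $q(1-u)$ for those $u\in(0,\frac12)$ with $q(1-u)-q(u)\ge2$. We take this as the definition in general. The analysis uses only the following description of the output.

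\begin{lemma}\label{lem:structure}
One can generate $Y$ and $\tY$ from a random label $\Lambda$ (a pair or the core) and an independent sign $\xi$ as
\[
Y=m+a\xi+\zeta,\qquad \tY=m+\ta\xi+\tz,
\]
so that the following hold. The numbers $m,a,\ta,v,d$ depend only on $\Lambda$.
\begin{enumerate}
\item[(i)] On the core, $a=\ta=0$. On a pair, $a\ge h/2$ and $\ta=\sqrt{a^2-h^2/4}$.
\item[(ii)] Given $(\Lambda,\xi)$, both $\zeta$ and $\tz$ are centered, with $|\zeta|\le2h$ and $|\tz|\le\frac32h$. The variance of $\zeta$ is $v+d\xi$, where $d^2\le h^2v/4$. The variance of $\tz$ is the same on the core, and is larger by $h^2/4$ on a pair.
\item[(iii)] $|Y-\tY|\le3h$ and $\E[Y-\tY]=0$.
\item[(iv)] $\E\min\{a^2,1\}\le18\E\min\{Y^2,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $\Lambda$ according to the weights. On the core, ignore $\xi$ and take $m=\mu$ and $d=0$; here $|\zeta|\le 2h$ and $|\tz|\le h$. On a pair $(j,j')$, let $\xi$ select a cell, draw $Y$ from its law on that cell, and draw $\tY$ from the corresponding three-point law. Take $v=(v_j+v_{j'})/2$ and $d=(v_{j'}-v_j)/2$, so that $|d|\le v\le h^2/4$. Here $|\zeta|\le h$, $|\tz|\le\frac32h$ and $a-\ta\le h/2$. This gives (i)--(iii).

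For (iv), note that $2a\le(j'-j+1)h$, so the gap $(j'-j-1)h$ between the two cells is at least $2a/3$. One of them therefore misses $(-a/3,a/3)$. Given $\Lambda$, we thus have $|Y|\ge a/3$ with probability at least $\frac12$.
\end{proof}

\section{Numerical composition on a fixed grid}

Our accountant is that of \cite{GLW21} with the discretization step replaced by \textsf{RoundPRV}.

\begin{algorithm}[h]
\KwIn{PRVs $Y_1,\dots,Y_k$, listed as $b$ distinct laws with multiplicities; mesh $h$; truncation $L$}
\KwOut{An approximation $\widehat S$ of $S=\sum_iY_i$, and its curve $\delta_{\widehat S}$}
$N\leftarrow$ the least power of two with $Nh\ge2(L+2)$\;
\For{each distinct $Y_i$}{
 $\tY_i\leftarrow\mathsf{RoundPRV}(Y_i\text{ conditioned on }|Y_i|<L)$, supported on $\mu_i+h\Z$\;
 Take the FFT of the law of $(\tY_i-\mu_i)/h \bmod N$\;
 Raise it entrywise to the multiplicity of $Y_i$, and multiply it into a running product\;
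}
Invert the FFT, scale by $h$ and shift by $\sum_i\mu_i$, to obtain the law of $\sum_i\tY_i \bmod Nh$\;
Return its representative $\widehat S\in(-Nh/2,Nh/2]$ and the curve $\delta_{\widehat S}$\;
\caption{\textsf{FixedGridCompose}: Compose privacy curves on one grid}
\label{alg:compose}
\end{algorithm}

As in the running time bound of \cite{GLW21}, operations on real numbers, including powers, have unit cost. We assume that the mass, mean and variance of a PRV on an interval can be obtained at unit cost. This is somewhat more than the CDF and truncated mean used there. Remark~\ref{rem:cdf} shows that their access model costs only an additional $O(b\log(k)/h)$ time.

\section{Error analysis}

In this section $Y_1,\dots,Y_k$ are arbitrary independent real random variables unless we say otherwise. We write $\tY_i$ for their roundings, and put
\[
S=\sum_iY_i,\qquad\tS=\sum_i\tY_i,\qquad V=\sum_i\E\min\{Y_i^2,1\}.
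\]
We generate the couples $(Y_i,\tY_i)$ independently by Lemma~\ref{lem:structure}. The first step removes the grid from the problem.

\begin{lemma}\label{lem:gauss}
Condition on all the labels, and let $n$ of them be pairs. Put $m=\sum_im_i$, $\sigma^2=\sum_iv_i$ and
\[
A=\sum_ia_i\xi_i,\qquad B=\sum_i\ta_i\xi_i+\frac h2\sqrt n\,G,
\]
where $m_i,v_i,a_i,\ta_i$ are the numbers that Lemma~\ref{lem:structure} attaches to the $i$th label. Let $G'$ be an independent standard Gaussian. Then $S$ can be coupled with $m+A+\sigma G'$ at expected distance at most $\frac52h$, and $\tS$ with $m+B+\sigma G'$ at expected distance at most $2h$. For $\eta\in(0,\frac12]$, each of these two differences is also $\le_{3\eta}(2C_0+1)h\log(2/\eta)$ in absolute value.
\end{lemma}
\begin{proof}
Given the signs, the $\zeta_i$ are independent, centered and bounded by $2h$. Their total variance is $\Sigma^2=\sigma^2+\sum_id_i\xi_i$. For each value of the signs, couple $\sum_i\zeta_i$ with $\Sigma G'$ by part (a) or (b) of Theorem~\ref{thm:clt}. The resulting $G'$ is independent of the signs.

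It remains to replace $\Sigma$ by $\sigma$. If $\sigma=0$ they are equal. Otherwise $|\Sigma-\sigma|\le|\sum_i(d_i/\sigma)\xi_i|$, and $\sum_i(d_i/\sigma)^2\le h^2/4$. Hence $\E|(\Sigma-\sigma)G'|\le h/2$. With $\lambda=\log(2/\eta)$, Hoeffding's inequality and the Gaussian tail bound give $|(\Sigma-\sigma)G'|\le\frac h2\sqrt{2\lambda}\cdot\sqrt{2\lambda}=h\lambda$, except with probability $2\eta$.

The argument for $\tS$ is the same, with $\frac32h$ in place of $2h$ and $\sigma^2+nh^2/4$ in place of $\sigma^2$.
\end{proof}

The natural coupling puts $A$ and $B$ at distance about $h\sqrt n$. The next lemma is the heart of the paper. It shows that the distance between their curves does not grow with $n$.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
Let $a_1,\dots,a_n\ge s>0$ and $W=\sum_i\min\{a_i^2,1\}$, and let
\[
A=\sum_{i=1}^na_i\xi_i,\qquad B=\sum_{i=1}^n\sqrt{a_i^2-s^2}\,\xi_i+s\sqrt n\,G .
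\]
\begin{enumerate}
\item[(a)] $|\delta_A(\eps)-\delta_B(\eps)|\le s$ for every $\eps$.
\item[(b)] Let $\eta\in(0,\frac12]$, $\lambda=\log(2/\eta)$ and $\alpha=s(4\lambda+20\sqrt{\lambda W})$. If $\alpha\le1$, then $A\approx_{\alpha,2\eta}B$.
\end{enumerate}
\end{lemma}
\begin{proof}
We interpolate between $A$ and $B$. For $0\le t\le s$ put
\[
a_i(t)=\sqrt{a_i^2-t^2},\qquad R=\sum_ia_i(t)\xi_i,\qquad X=R+t\sqrt n\,G-\eps,\qquad F(t,\eps)=\E\, g(X).
\]
Then $F(0,\cdot)=\delta_A$ and $F(s,\cdot)=\delta_B$. The function $F$ is continuous, and it is smooth for $0<t<s$. Define
\[
w(x)=e^{-x}\one[x>0],\qquad\Gamma(x)=w(x)+2g(x)=(2-e^{-x})\one[x>0].
\]
Thus $w=g'$ away from $0$, and $|w(y)-w(x)|\le\Gamma(y)-\Gamma(x)$ whenever $x\le y$. We claim that for $0<t<s$,
\begin{equation}\label{eq:key}
|\partial_tF|\le\E\big[\,|G|\;\Xi\;\Gamma(X)\big],\qquad\text{where }\ \Xi=\frac1{\sqrt n}\sum_i\xi_i .
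\end{equation}

\emph{Proof of \eqref{eq:key}.} Fix $t$ and $\eps$, and let $\psi(x)=\E\, w(x+t\sqrt n\,G-\eps)$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:psi}
\psi'(x)=\frac1{t\sqrt n}\E\big[G\,w(x+t\sqrt n\,G-\eps)\big].
\end{equation}
Let $R_i^\pm$ and $X_i^\pm$ be the values of $R$ and $X$ when $\xi_i$ is set to $\pm1$. Since $a_i'(t)=-t/a_i(t)$ and $R_i^+-R_i^-=2a_i(t)$,
\begin{align*}
\partial_tF&=\E\Big[w(X)\Big(\sqrt n\,G-\sum_i\frac{t\,\xi_i}{a_i(t)}\Big)\Big]
=t\sum_i\E\Big[\psi'(R)-\frac{\xi_i\psi(R)}{a_i(t)}\Big]\\
&=t\sum_i\E\left[\frac{\psi'(R_i^+)+\psi'(R_i^-)}2-\frac{\psi(R_i^+)-\psi(R_i^-)}{R_i^+-R_i^-}\right].
\end{align*}
The last quotient equals $\psi'(y)$ for some $y\in[R_i^-,R_i^+]$. So the bracket is at most $\frac12|\psi'(R_i^+)-\psi'(y)|+\frac12|\psi'(y)-\psi'(R_i^-)|$ in absolute value. By \eqref{eq:psi}, this is at most
\[
\frac1{2t\sqrt n}\E_G\big[|G|\,(\Gamma(X_i^+)-\Gamma(X_i^-))\big]=\frac1{t\sqrt n}\E_{G,\xi_i}\big[|G|\,\xi_i\,\Gamma(X)\big].
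\]
Summing over $i$ proves \eqref{eq:key}.

\emph{Part (a).} Since $\E[|G|\,\Xi]=0$, we may replace $\Gamma$ by $\Gamma-1$ in \eqref{eq:key}. As $|\Gamma-1|\le1$, this gives $|\partial_tF|\le\E|G|\cdot\E|\Xi|\le1$.

\emph{Part (b) when all $a_i\le\frac12$.} We compare $\partial_tF$ with $\partial_\eps F=-\E\, w(X)$. For $y\le x$ we have $w(y)\le e^{x-y}w(x)$. Therefore
\[
\E_{\xi_i}[2\xi_i\,g(X)]=\int_{X_i^-}^{X_i^+}w(y)\,dy\le(e^{2a_i}-1)\,w(X_i^+)\le8a_i\E_{\xi_i}w(X).
\]
Substitute this in \eqref{eq:key}, using $\Gamma=w+2g$ and $\sum_ia_i\le\sqrt{nW}$. We get
\[
|\partial_tF|\le\E[Q\,w(X)],\qquad Q=|G|\,\big(|\Xi|+8\sqrt W\big).
\]
Let $u=4\lambda+16\sqrt{\lambda W}$ and $\beta=\E\big[Q\,\one[Q>u]\big]$. Since $0\le w\le1$,
\begin{equation}\label{eq:transport}
|\partial_tF|\le-u\,\partial_\eps F+\beta .
\end{equation}
The event $Q>u$ forces $\max\{|G|,|\Xi|\}>2\sqrt\lambda$, which has probability at most $4e^{-2\lambda}=\eta^2$. By Cauchy--Schwarz, $\beta\le(1+8\sqrt W)\eta\le u\eta$. Since $us\le\alpha\le1$, we have $\beta s\le\eta$.

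By \eqref{eq:transport}, the function $F(t,\eps+ut)-\beta t$ is nonincreasing in $t$, and $F(t,\eps-ut)+\beta t$ is nondecreasing. Comparing $t=0$ with $t=s$ gives $A\approx_{us,\eta}B$.

\emph{Part (b) in general.} Split $A=A'+A''$ and $B=B'+B''$ into independent parts, the first for the indices with $a_i\le\frac12$ and the second for the rest. Each part receives its share of the Gaussian. We have shown that $A'\approx_{us,\eta}B'$. The second part has at most $4W$ indices, and $0\le a_i-a_i(s)\le s$. So $A''-B''$ is subgaussian with variance proxy $8s^2W$, and $|A''-B''|\le_\eta4s\sqrt{\lambda W}$. Adding the two errors completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
For arbitrary independent real random variables $Y_1,\dots,Y_k$:
\begin{enumerate}
\item[(a)] $|\delta_S(\eps)-\delta_{\tS}(\eps)|\le5h$ for every $\eps$.
\item[(b)] If $h\le c_0\ee/\sqrt{\ell\min\{k,\ell+V\}}$, where $c_0>0$ is an absolute constant, then $S\approx_{\ee,\de}\tS$ and $-S\approx_{\ee,\de}-\tS$.
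\end{enumerate}
\end{theorem}
\begin{proof}
Condition on the labels, and apply Lemma~\ref{lem:gauss} and then Lemma~\ref{lem:exchange} to the pairs, with $s=h/2$. (If there are no pairs, then $A=B=0$.) Since $g$ is $1$-Lipschitz, the conditional curves differ by at most $\frac52h+\frac12h+2h=5h$. Averaging gives (a).

For (b), suppose first that $k\le\ell+V$. Lemma~\ref{lem:structure}(iii) and Hoeffding's inequality give $|S-\tS|\le_{\de}3h\sqrt{2k\log(2/\de)}$, as in \cite[Lemma 5.3]{GLW21}, and this suffices.

Otherwise put $\eta=\de/9$ and $\lambda=\log(2/\eta)=O(\ell)$. The quantity $W=\sum_i\min\{a_i^2,1\}$ is a sum of independent variables in $[0,1]$, and $\E W\le18V$ by Lemma~\ref{lem:structure}(iv). Hence $\E e^W\le e^{18(e-1)V}\le e^{31V}$, and $W\le31V+\lambda$ except with probability $\eta$. For such labels, the two lemmas give $S\approx_{\alpha,8\eta}\tS$ conditionally, with
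\[
\alpha=2(2C_0+1)h\lambda+h\big(2\lambda+10\sqrt{\lambda(31V+\lambda)}\big)=O\big(h\sqrt{\ell(\ell+V)}\big).
\]
For small $c_0$ we have $\alpha\le\ee\le1$, which also verifies the hypothesis of Lemma~\ref{lem:exchange}(b). Averaging over the labels gives $S\approx_{\ee,9\eta}\tS$. The same proof applies to $-S$ and $-\tS$, because the coupling bounds are unchanged by negation and $A,B$ are symmetric.
\end{proof}

So far we have not used that the $Y_i$ are PRVs. For PRVs, the quantity $V$ is controlled by the privacy budget, whatever the value of $k$.

\begin{lemma}\label{lem:V}
If the $Y_i$ are PRVs and $\delta_S(x)\le\frac12$, then $V\le7x+10$.
\end{lemma}
\begin{proof}
For all $y$ we have $\min\{y^2,1\}\le7(1-e^{-y/2})^2$. Together with $\E e^{-Y_i}\le1$, this gives
\[
V\le14\sum_i\big(1-\E e^{-Y_i/2}\big)\le-14\log\E e^{-S/2}.
\]
On the other hand, $\frac12\le1-\delta_S(x)=\E\min\{1,e^{x-S}\}\le e^{x/2}\E e^{-S/2}$.
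\end{proof}

Theorem~\ref{thm:general} and Lemma~\ref{lem:V} together prove Theorem~\ref{thm:main}.

\begin{remark}\label{rem:infty}
The proof of Lemma~\ref{lem:V} allows atoms at $+\infty$, and conditioning each $Y_i$ to be finite can only lower $V$. So Theorem~\ref{thm:main} extends to such PRVs, if we keep those atoms and round the finite parts.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:general}(a) also works for $g(x)=x_+$, with $w=\Gamma=\one[x>0]$. Thus, for any number of independent integrable claims, rounding changes every stop-loss premium $\E(S-x)_+$ by at most $5h$.
\end{remark}

It remains to account for truncation and for wrap-around in the FFT. This is done in Appendix~\ref{app:alg}, and gives the following guarantee.

\begin{theorem}\label{thm:alg}
Let $Y_1,\dots,Y_k$ be PRVs, of which $b$ are distinct. Let $L\ge8$ satisfy $\Pr[|S|\ge L/4]\le\de/120$. Run \textsf{FixedGridCompose} with
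\[
h=\frac{c_1\,\ee}{\sqrt{\ell\cdot\min\{k,\ \ell+L\}}},
\]
where $c_1>0$ is a small absolute constant. Then $S\approx_{\ee,\de}\widehat S$. The running time is $O(b\frac Lh\log\frac Lh)$ and the working memory is $O(\frac Lh)$.
\end{theorem}

\begin{remark}
By \cite[Lemma 5.4]{GLW21}, the PRV of an $(\eps,\delta)$-DP algorithm satisfies $\Pr[|S|\ge\eps+2]\le\frac43\delta$. So any $L\ge8+4\eps_M(\de/160)$ is admissible. No separate condition on the individual algorithms is needed.
\end{remark}

\section{Lower bounds}

All three of our lower bounds use randomized response. Let $Y^{(a)}$ be the PRV of $(a,0)$-DP, which equals $a$ with probability $e^a/(1+e^a)$ and $-a$ otherwise. In this section $S$ is a sum of $k$ independent copies of $Y^{(a)}$. The proofs are in Appendix~\ref{app:lower}.

The first bound shows that the mesh $\Theta(\ee/\ell)$ is optimal among those that work for every $k$.

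\begin{theorem}\label{thm:lower}
Let $h$ be smaller than an absolute constant, and let $e^{-1/h}\le\de\le h^2$. Put $k=\lfloor\ell/1000\rfloor$ and $a=h/1500$, so that $ka\le1$. Let $\tS$ be a sum of $k$ independent copies of any random variable $Z$ supported on a translate of $h\Z$. If $S\approx_{\ee,\de}\tS$, then $\ee>ka/8=\Omega(h\ell)$.
\end{theorem}

The other two bounds show that the two usual ways of analyzing an accountant cannot give Theorem~\ref{thm:main}. One of these is to round each step pessimistically.

\begin{proposition}\label{prop:pess}
Let $h\le1$ and $a=1/\sqrt k$. Let $Z$ take values in $(\mu+h\Z)\cup\{+\infty\}$ and satisfy $\delta_Z\ge\delta_{Y^{(a)}}$ on $\R$. Then the sum $\tS$ of $k$ independent copies of $Z$ has
\[
\delta_{\tS}(\eps)\ge1-\exp\big(\eps/2-h\sqrt k/138\big).
\]
\end{proposition}

The true composition here is $(O(1),0.01)$-DP, but a pessimistic accountant reports $\eps=\Omega(h\sqrt k)$ once $h\sqrt k$ is large. The other usual way is to couple the two sums.

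\begin{proposition}\label{prop:coupling}
Let $h\le a\le1$ with $2a\in h(\Z+\frac12)$, and let $k\le a^2/h^2$. Let $Z$ be supported on a translate of $h\Z$ with $|Y^{(a)}-Z|\le_0a/2$, and let $\tS$ be a sum of $k$ independent copies of $Z$. If $|S-\tS|\le_\eta\alpha$, then $5\alpha^2+2a^2\eta\ge kh^2/24$.
\end{proposition}

Take $h$ small, $a=\Theta(\sqrt h)$ and $k=\lfloor a^2/h^2\rfloor$, so that the budget is bounded. Every rule that moves points by $O(h)$, including ours, then has coupling error $\Omega(h\sqrt k)=\Omega(\sqrt h)$ for all small $\eta$. So the factor $\sqrt k$ in the coupling bound of \cite{GLW21} is really present in this example, although under our rule it does not appear in the privacy curve.

\appendix

\section{Missing Proofs in Error Analysis}\label{app:alg}

\subsection{Tails of the summands}

Truncating every summand costs little more than truncating their sum. This is why $L$ does not depend on $k$.

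\begin{lemma}\label{lem:tails}
Let the $Y_i$ be PRVs, let $x\ge2$, and suppose that $\Pr[|S|\ge x]\le\gamma\le\frac1{240}$. Then $\sum_i\Pr[|Y_i|\ge4x]\le10\gamma$.
\end{lemma}
\begin{proof}
Let $Y_i'$ be independent copies with sum $S'$, and put $\pi_i=\Pr[|Y_i-Y_i'|\ge2x]$. L\'evy's inequality for the largest term of a symmetric sum gives
\[
1-\prod_i(1-\pi_i)=\Pr\Big[\max_i|Y_i-Y_i'|\ge2x\Big]\le2\Pr[|S-S'|\ge2x]\le4\gamma .
\]
Hence $\sum_i\pi_i\le-\log(1-4\gamma)\le5\gamma$. Both $e^{-Y_i}$ and $e^{-(S-Y_i)}$ have mean at most $1$, so Markov's inequality gives
\[
\Pr[|Y_i|>2x]\le\Pr[Y_i<-2x]+\Pr[S-Y_i<-x]+\Pr[S>x]\le e^{-4}+e^{-2}+\gamma\le\tfrac12 .
\]
Therefore $\pi_i\ge\Pr[|Y_i|\ge4x]\Pr[|Y_i'|\le2x]\ge\frac12\Pr[|Y_i|\ge4x]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Put $\eta=\de/12$. Let $Y_i^L$ be $Y_i$ conditioned on $|Y_i|<L$. Let $S^L$ be the sum of these variables, and let $\tS$ now denote the sum of their roundings. By Lemma~\ref{lem:tails} with $x=L/4$, the total variation distance between $S$ and $S^L$ is at most $\eta$.

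Since $\delta_S(L)\le\Pr[S>L]\le\frac12$, Lemma~\ref{lem:V} gives $V\le7L+10$. The conditioning removes only values at which $\min\{y^2,1\}$ is maximal, so the same bound holds for the $Y_i^L$. For small $c_1$, Theorem~\ref{thm:general}(b) therefore gives $\pm S^L\approx_{\ee,\eta}\pm\tS$. Hence $\pm S\approx_{\ee,2\eta}\pm\tS$.

Using $g(1)\ge\frac12$ and $\ee\le1$, we get for each sign
\[
\Pr[\pm\tS\ge L+2]\le2\delta_{\pm\tS}(L+1)\le2\delta_{\pm S}(L)+4\eta\le2\Pr[\pm S>L]+4\eta .
\]
So $\Pr[|\tS|\ge L+2]\le10\eta$. Outside this event there is no wrap-around, and $\widehat S=\tS$. Thus $S\approx_{\ee,12\eta}\widehat S$.

Each distinct PRV meets $O(L/h)$ cells after truncation, and is rounded in $O(L/h)$ time. There are $b+1$ transforms of length $N=O(L/h)$, and only the running product and the total shift are kept. Finally, $\delta_{\widehat S}(\eps)=\Pr[\widehat S>\eps]-e^\eps\E[e^{-\widehat S}\one[\widehat S>\eps]]$ is read from two arrays of suffix sums.
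\end{proof}

\begin{remark}[Access to CDFs only]\label{rem:cdf}
Suppose that only the CDF and the mean of each $Y_i^L$ are available. Choose $O((L+\log k)/h)$ points so that every $y\in[-L,L]$ is within $h\min\{1,|y|+k^{-1/2}\}$ of one of them. Round $Y_i^L$ to the nearest point, and shift the result to restore the mean. The errors are independent, centered and bounded by $2h$, with total variance at most $2h^2(V+1)$. By the inequalities of Hoeffding and Bernstein, their sum is $O(h\sqrt{\ell\min\{k,\ell+V\}})$ except with probability $\de/24$. The value of $V$ for the new variables is $O(V+1)$, and their cell moments are finite sums. Passing them to \textsf{RoundPRV} gives Theorem~\ref{thm:alg} with a smaller $c_1$, and with an additional $O(\log(k)/h)$ memory and $O(b\log(k)/h)$ time.
\end{remark}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

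\begin{proof}
Put $T=ka\le1$ and $\eta=\de$, and suppose that $S\approx_{T/8,\eta}\tS$. Since $\ell\ge2\log(1/h)$, we may assume that $k$ is large. In particular $\eta\le he^{-\ell/2}\le Te^{-500k}$.

\emph{Step 1: tails of $\tS$.} For $0<d\le1$, the bound $g(d)\ge d/2$ gives
\[
\Pr[\tS\ge x+d]\le\frac2d\big(\delta_S(x-T/8)+\eta\big).
\]
Also $\delta_S(T)=0$, so $\delta_{\tS}(2T)\le\eta$. For $|x|\le T$ we have $g(y-x)-g(y-2T)\le3T\,\one[y>x]$, and hence
\[
\Pr[\tS>x]\ge\frac1{3T}\big(\delta_S(x+T/8)-2\eta\big).
\]
Since $\E S=T\tanh(a/2)\le T/8$, Hoeffding's inequality gives $\delta_S(T/4)\le Te^{-k/128}$. From $\Pr[S=T]\ge2^{-k}$ we get $\delta_S(7T/8)\ge2^{-k}T/16$. From $\Pr[S\ge0]\ge\frac12$ we get $\delta_S(-7T/8)\ge7T/32$. For large $k$ it follows that
\begin{align}
\Pr[\tS\ge2T]&\le4e^{-500k},&\Pr[\tS\ge T/2]&\le e^{-k/200},\label{eq:up}\\
\Pr[\tS>3T/4]&\ge3^{-k},&\Pr[\tS>-T]&\ge1/20.\label{eq:low}
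\end{align}

\emph{Step 2: large terms contribute little.} Write $\tS=Z_1+\dots+Z_k$, and let $0\le r\le k$. The $k$ sums of $r$ cyclically consecutive terms have average $r\tS/k$. So if $\tS>-T$, one of them exceeds $-T$. By \eqref{eq:low}, $\Pr[Z_1+\dots+Z_r>-T]\ge1/(20k)$.

For an integer $3\le x\le k$, let $j=\lceil3k/x\rceil\le\min\{k,4k/x\}$. If $j$ given terms are each at least $xa$ and the others sum to more than $-T$, then $\tS\ge2T$. By \eqref{eq:up}, $\Pr[Z\ge xa]^j\le80ke^{-500k}\le e^{-400k}$, and so
\[
\Pr[Z\ge xa]\le e^{-100x}.
\]
Thus $U=(Z/a)\one[3\le Z/a<k]$ satisfies $\E e^{50U}\le1+\sum_{x\ge3}e^{50(x+1)-100x}\le2$. Let $H=\sum_iZ_i\one[Z_i\ge3a]$. By a union bound and Markov's inequality,
\begin{equation}\label{eq:H}
\Pr[H>T/8]\le ke^{-100k}+2^ke^{-50k/8}\le4^{-k}.
\end{equation}

\emph{Step 3: the grid forces a negative drift.} By \eqref{eq:low} and \eqref{eq:H}, with positive probability $\tS>3T/4$ and $H\le T/8$. The terms below $3a$ then sum to more than $5T/8$. So the grid has a point $y\in(5a/8,3a)$.

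By \eqref{eq:up}, $\Pr[Z\ge y]^k\le e^{-k/200}$. The next grid point below $y$ is $y-h$, so $\Pr[Z\le y-h]\ge1-e^{-1/200}>1/250$. With probability $1-e^{-\Omega(k)}$, at least $k/300$ terms are therefore below $3a-h$, and also $H\le T/8$. In that case
\[
\tS\le T/8+3T-kh/300=T/8-2T<-T .
\]
For large $k$ this contradicts \eqref{eq:low}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pess}}

\begin{proof}
Let $U=e^{-Z}$. We have $\E\min\{1,e^\eps U\}=1-\delta_Z(\eps)\le1-\delta_{Y^{(a)}}(\eps)\le e^\eps$. Letting $\eps\to-\infty$ gives $\E U\le1$. So both terms on the right of
\[
\kappa:=2\big(1-\E\sqrt U\big)=\E\big(1-\sqrt U\big)^2+(1-\E U)
\]
are nonnegative. On the event $|Z|\ge h/2$ we have $|1-\sqrt U|\ge h/5$, and hence $|1-U|\le\frac{11}h(1-\sqrt U)^2$. This event contributes at most $11\kappa/h$ to $\E|1-U|$.

On the complementary event $U$ is constant. So that event contributes at most $(1-\E U)+11\kappa/h$ to $\E(1-U)_+$. Altogether,
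\[
\frac a3\le\tanh\frac a2=\delta_{Y^{(a)}}(0)\le\delta_Z(0)=\E(1-U)_+\le\frac{23\kappa}h .
\]
Thus $\E\sqrt U\le1-ah/138$. The claim follows from $1-\delta_{\tS}(\eps)\le e^{\eps/2}(\E\sqrt U)^k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupling}}

\begin{proof}
Let $(Y,Z)$ and $(Y',Z')$ be independent copies of the given coupling, and put $D=Z-Z'\in h\Z$. We have $Y\ne Y'$ with probability at least $\frac13$. In that case $h/2\le\big||D|-2a\big|\le a$, so $\cos(\pi D/a)\le\cos(\pi h/2a)\le1-h^2/(2a^2)$. Hence $|\E e^{\mathrm i\pi Z/a}|^2=\E\cos(\pi D/a)\le1-h^2/(6a^2)$, and
\[
\big|\E e^{\mathrm i\pi\tS/a}\big|\le e^{-kh^2/(12a^2)}\le1-\frac{kh^2}{24a^2}.
\]
On the other hand, $e^{\mathrm i\pi S/a}=(-1)^k$ is constant. So if $|S-\tS|\le_\eta\alpha$, then
\[
\big|\E e^{\mathrm i\pi\tS/a}\big|\ge\E\cos\frac{\pi(\tS-S)}a\ge1-\frac{\pi^2\alpha^2}{2a^2}-2\eta .
\]
Comparing the two bounds proves the proposition.
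\end{proof}

\end{document}
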